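# The Price of Perturbation Type Categorization for Robustness to Multiple Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

The PROTECTOR defense of Maini et al. [2022] routes each input to one of several experts, each robust to a single perturbation type. Its main theorem bounds the adversarial error by $0.01$ on one Gaussian task with two types. We determine, up to absolute constants, how far this architecture can be from the best possible classifier on Gaussian data. For two equally likely Gaussian classes with any common covariance, and any $k$ compact convex perturbation sets, some router over the optimal single-type experts has error within a factor $O(\sqrt{k}/(\ln k)^{1/4})$ of the robust Bayes risk. This holds in every dimension and at every noise level, and it improves the factor $k+1$ given by a union bound. The order is tight, including the logarithm, for any $k$ distinct $\ell_p$ norms. We also give a router computed by convex programming whose factor is $O(k/(\ln k)^{1/4})$, where a union bound gives $k^2$. On the original task this router has error below $8\cdot10^{-8}$, which is optimal up to a factor $1+10^{-9}$.

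## 1 INTRODUCTION

A classifier that withstands one kind of adversarial perturbation often fails against another [Tramèr and Boneh, 2019]. One remedy is to train a single model against all the threats together [Maini et al., 2020]. Another is to keep one robust expert per threat and let a perturbation classifier, or *router*, decide which expert answers. This second design is the PROTECTOR pipeline of Maini et al. [2022].

Theorem 2 of Maini et al. [2022] shows that the pipeline can survive a white-box adversary. On a particular Gaussian task, its error against the union of an $\ell_1$ ball and an $\ell_\infty$ ball is below $0.01$. The theorem concerns one family of means and one pair of radii, and it makes no comparison with the optimal error. We therefore ask: *How much robustness is lost by routing among single-type experts? How does the loss grow with the number of perturbation types?*

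We answer both questions for Gaussian data. Let

$$\kappa(k)=\frac{\sqrt{k}}{(\ln k)^{1/4}},\qquad k\ge2 .$$

We prove that the worst-case ratio between the error of the best pipeline and the error of the best classifier of any form is $\Theta(\kappa(k))$. The upper bound allows arbitrary means, an arbitrary common covariance and arbitrary compact convex perturbation sets. The lower bound needs only $\ell_p$ balls and a diagonal covariance.

The upper bound rests on a new Gaussian inequality. The experts can fail on nearly disjoint sets of inputs, so their errors can add up. We show that when they do, the error of every other classifier must rise as well. The same inequality gives a guarantee for an explicit router, which we then evaluate on the original task.

## 2 RELATED WORK

**Defenses for unions of threats.** Tramèr and Boneh [2019] proved trade-offs between perturbation types and gave a task on which robustness to a union requires a nonlinear classifier. Besides PROTECTOR, expert-based defenses include those of Cheng et al. [2021], Xie et al. [2026] and Zhang and Wang [2026]. We know of no earlier sharp comparison between such a pipeline and the robust Bayes risk. Our lower bound extends the strong-feature and weak-feature constructions of Tsipras et al. [2019] and Tramèr and Boneh [2019].

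**Optimal robustness on Gaussian data.** For one symmetric convex perturbation set, Bhagoji et al. [2019] found the optimal risk and showed that a linear classifier attains it; see also Dan et al. [2020] and Dobriban et al. [2020]. A union is generally not convex, so their formula does not apply to it. Separating convex hypotheses in pairs and aggregating the tests is an established technique [Goldenshluger et al., 2015], and our explicit router adapts it. These tools and a union bound give the factors $k+1$ and $k^2$ that we improve.

**Gaussian inequalities.** We use the inequality of Ehrhard [1983] to reduce convex functions to one dimension, following Kwapień [1994], Paouris and Valettas [2018] and Valettas [2017]. Lemma 3 is a form of an inequality of Gozlan et al. [2019], and the mixture in our proof is an information projection [Csiszár, 1975]. Addario-Berry et al. [2010] compare tests based on Gaussian maxima with optimal tests. Mourtada [2023] determines the logarithm of a related exponential moment up to constant factors, which is too coarse to identify a power of $k$.

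## 3 JOINT FAILURE OF PERTURBATION-SPECIFIC EXPERTS

In this section we define the model and show that the errors of each expert lie in a halfspace. Theorem 1 then bounds the probability of a union of such halfspaces.

### 3.1 PROBLEM SETTING

**Data distribution.** The label $y$ is uniform on $\{-1,+1\}$, and $x\sim\mathcal N(y\mu,\Sigma)$ in $\mathbb R^n$ with $\Sigma$ positive definite. Applying $\Sigma^{-1/2}$ to inputs and perturbations lets us assume $\Sigma=I$. We then write $x=y(\mu-z)$, where $z\sim\mathcal N(0,I)$ is independent of $y$.

Throughout, $|\cdot|$ is the Euclidean norm and $G\sim\mathcal N(0,I)$. The scalar $\xi\sim\mathcal N(0,1)$ has density $\phi$, distribution function $\Phi$ and tail $\bar\Phi=1-\Phi$.

**Perturbation types.** The types are nonempty compact convex sets $\Delta_1,\dots,\Delta_k$, with union $\Delta$. The robust error of a Borel classifier $f$ and the robust Bayes risk are

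$$R(f)=\mathbb P\big(\exists\,\delta\in\Delta:\ f(x+\delta)\ne y\big),\qquad R^*=\inf_f R(f).$$

Thus the adversary chooses the type and the perturbation knowing $x$, $y$ and the entire defense.

**Experts.** For each ordered pair $(i,j)$, let $a_{ij}\in\mu+\Delta_i$ and $b_{ij}\in-\mu+\Delta_j$ be a closest pair of points. Define

$$v_{ij}=\frac{a_{ij}-b_{ij}}2,\qquad c_{ij}=\frac{a_{ij}+b_{ij}}2,\qquad s_{ij}(x)=\langle v_{ij},x-c_{ij}\rangle .$$

The expert for type $i$ is $M_i=\operatorname{sign}s_{ii}$, with $\operatorname{sign}0=+1$. It is Bayes-optimal against $\Delta_i$ alone (Appendix A).

**Pipelines.** A router is a Borel map $C:\mathbb R^n\to\{1,\dots,k\}$, and its pipeline is $f_C(x)=M_{C(x)}(x)$. We write $R^{\rm pipe}=\inf_C R(f_C)$.

### 3.2 AN INEQUALITY FOR UNIONS OF HALFSPACES

Let $H(v)=\{z:\langle v,z\rangle\ge|v|^2\}$. An attack of type $i$ can fool $M_i$ only if $z\in H(v_{ii})$. To compare these events with the error of an arbitrary classifier, we turn that classifier into a hypothesis test.

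**Lemma 1** (Classifiers give tests). *For every classifier $f$ there is a measurable $\chi:\mathbb R^n\to[0,1]$ such that $\mathbb E\chi(G)=R(f)$ and $\mathbb E\chi(v_{ij}+G)\ge\frac12$ for all $i,j$.*

**Theorem 1** (Joint failure). *Let $N\ge2$ and $v_1,\dots,v_N\in\mathbb R^n$. Suppose a Lebesgue measurable $\chi:\mathbb R^n\to[0,1]$ satisfies $\mathbb E\chi(v_\ell+G)\ge\frac12$ for every $\ell$. Then*

$$\mathbb P\Big(G\in\bigcup_{\ell=1}^N H(v_\ell)\Big)\le1400\,\kappa(N)\,\mathbb E\chi(G).$$

The Neyman–Pearson lemma and a union bound give the factor $N$. To improve on it, we take the mixture of the laws $\mathcal N(v_\ell,I)$ that is closest to $\mathcal N(0,I)$ in relative entropy. Its log-likelihood ratio $g$ gives a lower bound on $\mathbb E\chi(G)$. We then split the union according to the size of $g$. The part where $g$ is large is counted once. The part where $g$ is small is counted $N$ times, but convexity of $g$ makes it rare. Balancing the two parts gives $\kappa(N)$. The proofs are in Appendices A and B.

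## 4 THE PRICE OF CATEGORIZATION

### 4.1 A SHARP ADVERSARIAL TRADE-OFF

**Theorem 2** (Sharp adversarial trade-off). *Let $k\ge2$.*

*(a) For every $n,\mu,\Sigma$, all compact convex types $\Delta_1,\dots,\Delta_k$, and every classifier $f$, there is a router $C$ with $R(f_C)\le(1+1400\,\kappa(k))\,R(f)$. In particular,*

$$R^*\le R^{\rm pipe}\le\big(1+1400\,\kappa(k)\big)R^* .$$

*(b) For any distinct $p_1,\dots,p_k\in[1,\infty]$, there are a Gaussian task with diagonal covariance and radii $\epsilon_i>0$ such that, for $\Delta_i=\{\delta:\|\delta\|_{p_i}\le\epsilon_i\}$,*

$$R^{\rm pipe}\ge\tfrac14\,\kappa(k)\,R^*>0 .$$

For part (a), the router selects an expert that agrees with $f$ whenever one exists. The adversary must then fool either $f$ or the expert of its own attack type. Theorem 1 bounds the probability of the second event in terms of $R(f)$.

For part (b), we build a task with one feature that resists all attacks and one private feature for each type. Each expert relies partly on its private feature, which every other attack can overwrite. When the noise is unfavorable to any one expert, the adversary can therefore make all experts wrong at once. Appendix C proves both parts.

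### 4.2 CONSEQUENCES OF THE LOWER BOUND

The attack in part (b) makes the experts unanimous. The bound therefore also holds for randomized routers and for softmax-weighted averages of the experts' scores. It further shows that the order $\kappa(N)$ in Theorem 1 is optimal.

The loss is not confined to tiny error rates. With other parameters, the same construction has $R^*\le k^{-1/5}$ and $R^{\rm pipe}\to1$ as $k\to\infty$ (Appendix C.4).

## 5 ROUTING AND INFERENCE

The router of Theorem 2(a) consults a reference classifier $f$. We now give a router that needs only the $k^2$ convex programs defining the scores $s_{ij}$. Let

$$C_{\rm pair}(x)\in\arg\max_i\ \max\Big\{\min_j s_{ij}(x),\ \min_j\big(-s_{ji}(x)\big)\Big\},$$

with ties going to the smallest index. Type $i$ has a positive value when one label, attacked by type $i$, wins its comparison with the opposite label under every type.

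**Theorem 3** (Explicit router). *In the setting of Theorem 2(a),*

$$R(f_{C_{\rm pair}})\le\mathbb P\Big(G\in\bigcup_{i,j}H(v_{ij})\Big)\le\frac{1400\,k}{(2\ln k)^{1/4}}\,R^* .$$

Outside the union of halfspaces, the router may still name the wrong type. However, any type it can name has an expert that returns the correct label. The proof is in Appendix D.1.

## 6 EVALUATION ON THE ORIGINAL TASK

Maini et al. [2022] take $\Sigma=\sigma^2I$ and $\mu=(\alpha,\alpha/\sqrt d,\dots,\alpha/\sqrt d)\in\mathbb R^{d+1}$, with $\alpha/\sigma\ge10$ and $d\ge100$. Their types are the $\ell_1$ ball of radius $\alpha+2\sigma$ and the $\ell_\infty$ ball of radius $(\alpha+2\sigma)/\sqrt d$.

**Corollary 1** (Original task). *Put*

$$B=\frac{\alpha}{2\sigma}-1,\qquad A=B-\frac{\alpha+2\sigma}{2\sigma\sqrt d},\qquad \rho_*=\sqrt{A^2+B^2}.$$

*Then*

$$\bar\Phi(\rho_*)\le R^*\le R(f_{C_{\rm pair}})\le(1+10^{-9})\,\bar\Phi(\rho_*)<8\cdot10^{-8}.$$

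Under the original hypotheses, this replaces the bound $0.01$ by an essentially exact value. The proof, in Appendix D.2, uses only Lemma 1 and the first inequality of Theorem 3.

## 7 CONCLUSION

On Gaussian data, routing among $k$ optimal single-type experts costs a factor $\Theta(\sqrt k/(\ln k)^{1/4})$ in robust error in the worst case, and $\ell_p$ attacks already attain this cost.

The results assume two balanced classes with known parameters. We have not optimized the constant $1400$, and the elementary factors $k+1$ and $k^2$ are numerically smaller unless $k$ is large. The router of optimal order uses a near-optimal reference classifier, which we do not show how to compute. Whether an efficient router attains the order $\kappa(k)$ remains open.

## A PROBLEM SETTING: PRELIMINARIES

**Standard facts.** We use the following known results.

- **(F1)** If $F:\mathbb R^n\to\mathbb R$ is convex and $\rho$-Lipschitz, then $F(G)$ has the law of $\psi(\xi)$ for some nondecreasing, convex, $\rho$-Lipschitz $\psi:\mathbb R\to\mathbb R$ [Ehrhard, 1983; Valettas, 2017, Lemma 2.2].
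- **(F2)** If $F$ is $\rho$-Lipschitz, then $\mathbb Ee^{\theta(F(G)-\mathbb EF(G))}\le e^{\theta^2\rho^2/2}$ for all real $\theta$ [Boucheron et al., 2013, Theorem 5.5].
- **(F3)** For $Y\sim\mathcal N(b,\tau^2)$ and Lipschitz $\psi$, the Gibbs variational inequality gives
$$\mathbb E\psi(Y)\le\ln\mathbb Ee^{\psi(\xi)}+\tfrac12(b^2+\tau^2-1)-\ln\tau .$$
- **(F4)** For $s>0$, we have $\phi(s)/(1+s)\le\bar\Phi(s)\le\min\{\phi(s)/s,\ \frac12e^{-s^2/2}\}$. The ratio $\bar\Phi/\phi$ is decreasing.
- **(F5)** If $0\le\chi\le1$ and $\mathbb E\chi(v+G)\ge\frac12$, then $\mathbb E\chi(G)\ge\bar\Phi(|v|)$ (Neyman–Pearson).

**Separation.** First-order optimality of the closest pair gives $s_{ij}\ge|v_{ij}|^2$ on $\mu+\Delta_i$ and $s_{ij}\le-|v_{ij}|^2$ on $-\mu+\Delta_j$. Since $x=y(\mu-z)$, for $z\notin H(v_{ij})$ we obtain

$$\begin{aligned}s_{ij}(x+\delta)&>0&&\text{if } y=+1,\ \delta\in\Delta_i,\\ s_{ij}(x+\delta)&<0&&\text{if } y=-1,\ \delta\in\Delta_j.\end{aligned}\tag{1}$$

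If $\Delta_i$ and $\Delta_j$ are origin-symmetric, then $v_{ij}$ is the point of least norm in $\mu+\frac12(\Delta_i+\Delta_j)$, and $s_{ii}(x)=\langle v_{ii},x\rangle$.

**Proof of Lemma 1.** Define

$$S_+=\{z:\exists\delta\in\Delta,\ f(\mu-z+\delta)=-1\},\qquad S_-=\{z:\exists\delta\in\Delta,\ f(-\mu+z+\delta)=+1\}.$$

These are projections of Borel sets, so they are Lebesgue measurable. The function $\chi=\frac12(\mathbf 1_{S_+}+\mathbf 1_{S_-})$ satisfies $\mathbb E\chi(G)=R(f)$.

For every $u\in\mathbb R^n$,

$$c_{ij}+u=a_{ij}-(v_{ij}-u)=b_{ij}+(v_{ij}+u).$$

If $f$ equals $-1$ at this point, then $v_{ij}-u\in S_+$. Otherwise $v_{ij}+u\in S_-$. Taking $u=G$ and using the symmetry of $G$ gives $\mathbb E\chi(v_{ij}+G)\ge\frac12$. ∎

Lemma 1 and (F5) give

$$R^*\ge\max_{i,j}\bar\Phi(|v_{ij}|)>0.\tag{2}$$

**Optimality of the experts.** By (1), the error of $M_i$ against $\Delta_i$ is at most $\bar\Phi(|v_{ii}|)$. This also holds when $v_{ii}=0$, because $M_i$ is then constant. Inequality (2), applied to the single type $\Delta_i$, shows that no classifier does better. For symmetric sets this is the result of Bhagoji et al. [2019].

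## B JOINT FAILURE OF THE EXPERTS (THEOREM 1)

Appendix B.1 proves two tail bounds for convex functions. Appendix B.2 constructs the mixture, Appendix B.3 derives two estimates from it, and Appendix B.4 combines them.

### B.1 TAILS OF CONVEX FUNCTIONS

**Lemma 2** (Lower tail). *Let $F$ be convex and Lipschitz, with $\mathbb Ee^{F(G)}\le1$ and $\mathbb EF(G)\ge-D$. For every $t>0$,*

$$\mathbb P\big(F(G)\le-D-t\big)\le\frac{13\,e^{D-t}}{\sqrt t}.$$

*Proof.* Take $\psi$ from (F1). The set $\{\psi\le-D-t\}$ is not all of $\mathbb R$, since $\mathbb E\psi(\xi)\ge-D$. If it is empty, we are done. Otherwise it equals $(-\infty,-s]$ for some $s\in\mathbb R$, and the probability in question is $\bar\Phi(s)$.

For $u\ge s$ and $a>0$, convexity gives

$$(1+a)\,\psi(\xi)\le a\,\psi(-u)+\psi\big((1+a)\xi+au\big).$$

Take expectations, use $\psi(-u)\le-D-t$, and apply (F3) to the last term. After rearranging,

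$$at\le D+\frac{a^2u^2}2+\frac{(1+a)^2-1}2-\ln(1+a).\tag{3}$$

If $s\ge\sqrt t/2$, take $a=1$ and $u=s$ in (3). This gives $t\le D+s^2/2+1$, so

$$\bar\Phi(s)\le\frac{\phi(s)}s\le\frac{2e}{\sqrt{2\pi}}\cdot\frac{e^{D-t}}{\sqrt t}.$$

If $s<\sqrt t/2$, take $a=2$ and $u=\sqrt t/2$. This gives $D-t\ge t/2-3$. Since $e^{t}\ge et$, we get $e^{D-t}/\sqrt t\ge e^{-5/2}>1/13$, so the claimed bound exceeds $1$. ∎

**Lemma 3** (Upper tail; cf. Gozlan et al. [2019]). *Let $h$ be convex and Lipschitz, and suppose $U=\mathbb P(h(G)\ge0)\in(0,\frac12]$. Then $U\sqrt{\ln(1/U)}\le\mathbb Ee^{h(G)}$.*

*Proof.* Take $\psi$ from (F1). Then $\{\psi\ge0\}=[s,\infty)$, where $s\ge0$ and $U=\bar\Phi(s)$. If $b$ is a subgradient of $\psi$ at $s$, then

$$\mathbb Ee^{h(G)}\ge\mathbb Ee^{b(\xi-s)}=e^{b^2/2-bs}\ge e^{-s^2/2}.$$

Put $r=e^{-s^2/2}/U$. By (F4), $r\ge\sqrt{2\pi}\,s$. Hence

$$\ln(1/U)=\frac{s^2}2+\ln r\le\frac{r^2}{4\pi}+\frac{r^2}2\le r^2,$$

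and so $U\sqrt{\ln(1/U)}\le Ur=e^{-s^2/2}$. ∎

### B.2 CHOOSING A MIXTURE

In the rest of Appendix B, $\mathbb E$ and $\mathbb P$ refer to $\mathcal N(0,I)$, while $\mathbb E_\ell$ and $\mathbb P_\ell$ refer to $\mathcal N(v_\ell,I)$. Write $\beta=\mathbb E\chi$, $L=\ln N$ and $\kappa=\kappa(N)\ge1$.

If some $v_\ell=0$, then $\beta\ge\frac12$ and the theorem is immediate. Otherwise (F5) gives $0<\mathbb P(H(v_\ell))\le\beta$ for every $\ell$.

**Removing distant points.** Set $\rho=\sqrt{2\ln(N/\beta)}>1$. The halfspaces with $|v_\ell|>\rho$ have total probability at most $Ne^{-\rho^2/2}=\beta$. We discard them, and we are done if none remain. From now on $\ell$ ranges over the remaining indices, of which there are at most $N$. Let $U$ be the probability of the union of their halfspaces. Then $0<U\le N\beta$, and it suffices to prove

$$U\le1380\,\kappa\beta.\tag{4}$$

**The mixture.** Let $\lambda_\ell(z)=\langle v_\ell,z\rangle-|v_\ell|^2/2$, so that $e^{\lambda_\ell}=d\mathbb P_\ell/d\mathbb P$. For a probability vector $w$, put $q_w=\sum_\ell w_\ell e^{\lambda_\ell}$ and $J(w)=\mathbb E[q_w\ln q_w]$. Since $|\ln q_w|\le\max_\ell|\lambda_\ell|$, dominated convergence shows that $J$ is continuous and can be differentiated under the expectation along segments of the simplex.

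Let $w$ minimize $J$, and set $m=J(w)$ and $g=\ln q_w$. The function $g$ is convex and $\rho$-Lipschitz, and $\mathbb Ee^g=1$. The derivative of $J$ at $w$ toward the $\ell$-th vertex is

$$\mathbb E\big[(e^{\lambda_\ell}-q_w)(1+g)\big]=\mathbb E_\ell\, g-m,$$

and it must be nonnegative. Also $\sum_\ell w_\ell\,\mathbb E_\ell\, g=m$. Therefore

$$\mathbb E_\ell\, g\ge m\ \text{ for every }\ell,\qquad\text{with equality when }w_\ell>0.\tag{5}$$

### B.3 TWO ESTIMATES

**The size of the test.** Fix $\ell$ with $w_\ell>0$, and represent $g(v_\ell+G)$ as $\psi(\xi)$ using (F1). Jensen's inequality and (5) give $\psi(0)\le m$, so $\psi(1/\rho)\le m+1$. Thus

$$\mathbb P_\ell(g\le m+1)\ge\Phi(1/\rho)\ge\tfrac12+\phi(1)/\rho .$$

Since $\mathbb E_\ell\chi\ge\frac12$ and $\chi\le1$, it follows that $\mathbb E_\ell[\chi\mathbf 1_{g\le m+1}]\ge\phi(1)/\rho$. Averaging with the weights $w_\ell$ gives

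$$\phi(1)/\rho\le\mathbb E\big[e^g\chi\mathbf 1_{g\le m+1}\big]\le e^{m+1}\beta .$$

As $e/\phi(1)<12$, we conclude that

$$e^{-m}\le12\rho\beta.\tag{6}$$

**Where the mixture is small.** Let $h_\ell=\lambda_\ell-|v_\ell|^2/2$ and $h=\max_\ell h_\ell$, so that $U=\mathbb P(h\ge0)$. For $t>0$ define

$$E_\ell=\{h_\ell\ge g-m+t\}.$$

Fix any $\ell$, and put $F=g-\lambda_\ell$ and $D=|v_\ell|^2/2-m$. The function $F$ is convex and Lipschitz, and $\mathbb E_\ell e^F=\mathbb Ee^g=1$. By (5), $\mathbb E_\ell F\ge-D$. Moreover $E_\ell=\{F\le-D-t\}$. Lemma 2, applied to $F(v_\ell+\cdot)$, gives

$$\mathbb E\big[e^{h_\ell}\mathbf 1_{E_\ell}\big]=e^{-|v_\ell|^2/2}\,\mathbb P_\ell(E_\ell)\le\frac{13\,e^{-m-t}}{\sqrt t}.\tag{7}$$

### B.4 BOUNDING THE UNION

**Case $\beta<N^{-2}$.** Here $U\le N\beta\le\sqrt\beta\le\frac12$, and so $\rho^2\le3\ln(1/\beta)\le6\ln(1/U)$. Pointwise,

$$e^h\le e^{g-m+t}+\sum_\ell e^{h_\ell}\mathbf 1_{E_\ell}.$$

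Lemma 3, (7) and (6) now give

$$\frac{\rho\,U}{\sqrt6}\le\mathbb Ee^h\le12\rho\beta\Big(e^t+\frac{13Ne^{-t}}{\sqrt t}\Big).$$

Choose $t=\ln\kappa=\frac L2-\frac14\ln L$, which is at least $L/4$. Since $\kappa^2=N/\sqrt L$, the bracket is at most $\kappa+26\kappa$. Hence $U\le324\sqrt6\,\kappa\beta<800\,\kappa\beta$.

**Case $\beta\ge N^{-2}$.** Here $\rho^2\le6L$. Choose $t=0.51L$. By Markov's inequality, the equality in (5), and (F2),

$$\begin{aligned}\mathbb P(g\ge m-t)&\le\mathbb Ee^{0.9(g-m+t)}=e^{-m+0.9t}\sum_\ell w_\ell\,\mathbb E_\ell e^{-0.1(g-m)}\\&\le e^{-m+0.459L+0.03L}\le e^{-m}N^{0.49}.\end{aligned}$$

The event $\{h_\ell\ge0,\ g<m-t\}$ lies in $E_\ell$, and $e^{h_\ell}\ge1$ on it. Its probability is therefore bounded by (7). Summing over $\ell$ and using (6),

$$U\le e^{-m}N^{0.49}\Big(1+\frac{19}{\sqrt L}\Big)\le30\,\kappa\beta\;e^{-L/100}\big(L^{3/4}+19L^{1/4}\big).$$

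For $a>0$ we have $L^ae^{-L/100}\le(100a/e)^a$. Since $(75/e)^{3/4}+19(25/e)^{1/4}<46$, we obtain $U\le1380\,\kappa\beta$.

Both cases give (4), which proves Theorem 1. ∎

## C THE PRICE OF CATEGORIZATION (THEOREM 2)

### C.1 UPPER BOUND

Given $f$, let $C(x)$ be the least $i$ with $M_i(x)=f(x)$, or $1$ if there is none.

Suppose $f_C(x+\delta)\ne y$ for some $\delta\in\Delta_i$. Then either $f(x+\delta)\ne y$, or every expert is wrong at $x+\delta$. In the second case $M_i$ is wrong, so $z\in H(v_{ii})$ by (1). Therefore

$$R(f_C)\le R(f)+\mathbb P\Big(G\in\bigcup_{i=1}^kH(v_{ii})\Big).$$

By Lemma 1 and Theorem 1, the last term is at most $1400\,\kappa(k)R(f)$. This proves part (a).

### C.2 A HARD TASK FOR $\ell_p$ ATTACKS

Fix $\alpha,\eta>0$ and put $\nu_i=1/p_i\in[0,1]$. The task depends on a parameter $T$ that will tend to infinity.

**Data.** Divide the coordinates into blocks $0,\dots,k$. Given the label, all coordinates are independent. Block $j$ has $d_j$ coordinates, each of standard deviation $\sigma_j$, where

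$$d_0=1,\quad\sigma_0=e^T,\qquad d_j=\lceil e^{2T\nu_j}\rceil,\quad\sigma_j=\sqrt{d_j}\,e^{-T\nu_j^2}\quad(j\ge1).$$

The radii are $\epsilon_i=e^{T\nu_i^2}/T$. We now pass to whitened coordinates, dividing block $j$ by $\sigma_j$. Let $e_j$ be the unit vector that is constant and positive on block $j$ and zero elsewhere. The whitened mean is

$$\mu=\alpha e_0+\eta\sum_{j=1}^ke_j .$$

**Reach of each attack.** Put $\pi_{ij}=\epsilon_i\,d_j^{1/2-\nu_i}/\sigma_j$. Hölder's inequality gives $|\langle\delta,e_j\rangle|\le\pi_{ij}$ for every whitened $\delta\in\Delta_i$. The triangle inequality gives $\sum_jt_je_j\in\Delta_i$ whenever $\sum_j|t_j|/\pi_{ij}\le1$.

For $j\ge1$ we have $e^{2T\nu_j}\le d_j\le2e^{2T\nu_j}$, and hence

$$\frac{e^{T(\nu_i-\nu_j)^2}}{2T}\le\pi_{ij}\le\frac{e^{T(\nu_i-\nu_j)^2}}{T}.$$

Also $\pi_{i0}=\epsilon_ie^{-T}$. Therefore

$$\pi_{i0}\le1/T,\qquad\pi_{ii}\le1/T,\qquad\pi_{ij}\to\infty\quad(j\notin\{0,i\}).\tag{8}$$

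In particular, the classifier $\operatorname{sign}\langle e_0,x\rangle$ shows that

$$R^*\le\bar\Phi(\alpha-1/T).\tag{9}$$

**The experts.** The vector $v_{ii}$ is the unique point of least norm in $\mu+\Delta_i$. This set is invariant under permutations within blocks, so $v_{ii}\in\operatorname{span}(e_0,\dots,e_k)$.

Let $u_i=\alpha e_0+\eta e_i$. For large $T$, (8) gives $u_i\in\mu+\Delta_i$, so $|v_{ii}|\le|u_i|$. It also gives $\langle v_{ii},u_i\rangle\ge|u_i|^2-(\alpha+\eta)/T$. Hence

$$|v_{ii}-u_i|^2\le2(\alpha+\eta)/T\to0.\tag{10}$$

### C.3 FOOLING ALL EXPERTS AT ONCE

Let $X_j=y\langle x,e_j\rangle$. These are independent unit-variance Gaussians with means $\alpha,\eta,\dots,\eta$, so their joint law does not depend on $T$.

Fix a value of $(X_0,\dots,X_k)$ with $\alpha X_0+\eta X_i<0$ for some $i\ge1$, and consider

$$\delta=y\sum_{j\notin\{0,i\}}(X_i-X_j)\,e_j .$$

By (8), $\delta\in\Delta_i$ for all large $T$. For every $j\ge1$,

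$$y\langle u_j,x+\delta\rangle=\alpha X_0+\eta X_i<0 .$$

The coordinates of $y(x+\delta)$ along $e_0,\dots,e_k$ do not depend on $T$. So (10) shows that all $k$ experts misclassify $x+\delta$ for all large $T$, and then every router fails. By Fatou's lemma,

$$\liminf_{T\to\infty}R^{\rm pipe}\ge\mathbb P\Big(\alpha\xi_0+\eta\max_{1\le i\le k}\xi_i>\alpha^2+\eta^2\Big),\tag{11}$$

where $\xi_0,\dots,\xi_k$ are independent standard Gaussians.

### C.4 CHOOSING THE PARAMETERS

For $k=2$ we have $\kappa(2)/4<1$, so part (b) follows from $R^{\rm pipe}\ge R^*$ and (2).

For $k\ge3$, define $\tau>0$ by $\bar\Phi(\tau)=1/k$, and take $\eta=\tau/2$. We have $\mathbb P(\max_i\xi_i\ge\tau)\ge1-1/e$. So (9) and (11) give

$$\liminf_{T\to\infty}\frac{R^{\rm pipe}}{R^*}\ge\Big(1-\frac1e\Big)\frac{\bar\Phi\big(\alpha-\tau^2/(4\alpha)\big)}{\bar\Phi(\alpha)} .$$

By (F4), the right side tends to $(1-1/e)\,e^{\tau^2/4}$ as $\alpha\to\infty$. Fact (F4) also gives $\tau\le\sqrt{2\ln k}$ and

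$$e^{\tau^2/2}\ge\frac{k}{\sqrt{2\pi}\,(1+\tau)}\ge\frac{\kappa(k)^2}{\sqrt{2\pi}\,(1+\sqrt2)}\ge\Big(\frac{\kappa(k)}{2.5}\Big)^2 .$$

Since $(1-1/e)/2.5>1/4$, choosing first $\alpha$ and then $T$ large proves part (b). ∎

For the claim in Section 4.2, take instead $\alpha=\eta=0.9\sqrt{(\ln k)/2}$. The event in (11) becomes $\xi_0+\max_i\xi_i>0.9\sqrt{2\ln k}$. Its probability tends to $1$, because $\max_i\xi_i/\sqrt{2\ln k}\to1$ in probability. Meanwhile $\bar\Phi(\alpha)\le\frac12k^{-0.2025}$. Choosing $T$ large enough for each $k$ gives $R^*\le k^{-1/5}$ and $R^{\rm pipe}\to1$.

## D THE EXPLICIT ROUTER (THEOREM 3 AND COROLLARY 1)

### D.1 ROBUSTNESS OF THE PAIRWISE RULE

Suppose $z\notin\bigcup_{i,j}H(v_{ij})$ and the attack is $\delta\in\Delta_{i_0}$. Evaluate all scores at $x+\delta$, and let $i=C_{\rm pair}(x+\delta)$.

If $y=+1$, then (1) gives $s_{i_0j}>0$ for every $j$. So type $i_0$ has a positive value, and hence so does the selected type $i$. Since $s_{i_0i}>0$, we have $\min_j(-s_{ji})<0$. It follows that $\min_js_{ij}>0$. In particular $s_{ii}>0$, so $M_i$ is correct.

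If $y=-1$, then $s_{ji_0}<0$ for every $j$, and again type $i$ has a positive value. Now $\min_js_{ij}\le s_{ii_0}<0$, so $\min_j(-s_{ji})>0$. In particular $s_{ii}<0$, so $M_i$ is correct.

This proves the first inequality of Theorem 3. For the second, apply Lemma 1 and Theorem 1 with $N=k^2$, and take the infimum over $f$. ∎

### D.2 CALCULATION FOR THE ORIGINAL TASK

Rescale so that $\sigma=1$, and index the two types by $1$ and $\infty$. Let $e_0$ be the first coordinate vector, and let $e_M$ be the normalized indicator of the other $d$ coordinates.

**Different types.** The set $\mu+\frac12(\Delta_1+\Delta_\infty)$ contains

$$v=\mu-\frac{\alpha+2}2\Big(e_0+\frac{(1,\dots,1)}{\sqrt d}\Big)=Ae_0+Be_M .$$

We have $A\ge0.45\alpha-1.1>B/\sqrt d>0$. So all coordinates of $v$ are positive, and the first is the largest. The two perturbations used to form $v$ therefore minimize $\langle v,\cdot\rangle$ over their respective balls. Hence $v$ is the point of least norm in the set, that is, $v_{1\infty}=v_{\infty1}=v$. Its norm is $\rho_*$, and (2) gives $R^*\ge\bar\Phi(\rho_*)$.

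**Equal types.** Projecting $v_{11}$ on $e_M$ and $v_{\infty\infty}$ on $e_0$ shows that both have norm at least

$$\rho'=\alpha-\frac{\alpha+2}{\sqrt d}\ge0.9\alpha-0.2 .$$

Since $\rho_*^2\le2B^2$ and $\alpha\ge10$,

$$\rho'^2-\rho_*^2\ge0.31\alpha^2+1.64\alpha-1.96>45 .$$

**Combining the bounds.** By Theorem 3 and the monotonicity in (F4),

$$R(f_{C_{\rm pair}})\le\bar\Phi(\rho_*)+2\bar\Phi(\rho')\le\big(1+2e^{-22.5}\big)\bar\Phi(\rho_*)\le(1+10^{-9})\,\bar\Phi(\rho_*).$$

Finally, $A\ge3.4$ and $B\ge4$ give $\rho_*^2\ge27.56$. Thus $\bar\Phi(\rho_*)\le\phi(\rho_*)/\rho_*<7.9\cdot10^{-8}$, which proves Corollary 1. ∎

The same bound holds for the experts $\operatorname{sign}\langle e_M,x\rangle$ and $\operatorname{sign}\langle e_0,x\rangle$ used by Maini et al. [2022]. To see this, take these two linear functions as $s_{11}$ and $s_{\infty\infty}$. Each satisfies (1) outside an event of probability $\bar\Phi(\rho')$, and Appendix D.1 uses no other property of the scores.
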